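# Optimal Aggregation and Decentralized Online Convex Optimization over Unknown Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online convex optimization (D-OCO), and the aggregation step behind it, when $n$ learners are connected by a directed network that changes arbitrarily. Let $D$ be the number of rounds within which information can travel between any two learners. If the future of the network is known, the sum of $n$ local vectors can be computed in $2D$ rounds with one vector per message. If it is unknown, existing algorithms for accurate aggregation with such messages pay the mixing time of the network or a polynomial in $n$, both of which can be exponentially larger than $D$.

We show that the true price of an unknown future is logarithmic. First, we give a deterministic algorithm that computes the exact sum in $O(D\log n/\log(c+1))$ rounds on every network, where a message holds $c\ge1$ vectors and a header of $O(cn^2)$ words. Second, we prove that every algorithm, even a randomized and nonlinear one, needs $\Omega(D\log n/\log(c\log n))$ rounds when $D\ge\log n$. In high dimension, these bounds determine the trade-off between rounds and message size up to constant factors for $c\ge\log^2n$. We also show that a header cannot be avoided, and that gossip with momentum cannot attain our bound. Finally, we obtain $\tilde O(n\sqrt{DT})$ and $\tilde O(nD\log T)$ regret for convex and strongly convex functions, which is nearly optimal and involves no spectral gap.

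## 1. Introduction

In D-OCO, $n$ learners make decisions over $T$ rounds. In round $t$, learner $i$ picks $\mathbf x_i(t)$ from a convex set $\mathcal K\subseteq\mathbb R^d$, observes a private convex loss $f_{t,i}$, and communicates once with its neighbors. It is judged on the global losses $f_t=\sum_jf_{t,j}$ through the regret

$$R_{T,i}=\sum_{t=1}^Tf_t(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$

For a fixed undirected network whose gossip matrix has spectral gap $\rho$, Wan et al. (2024) prove nearly tight bounds of $\tilde O(n\rho^{-1/4}\sqrt T)$ and $\tilde O(n\rho^{-1/2}\log T)$ for convex and strongly convex functions. Here $\tilde O$ hides polylogarithmic factors in $n$. The network enters their analysis through one number, the time $L$ needed to average the local gradients. Accelerated gossip gives $L=\tilde O(\rho^{-1/2})$.

A fixed network, however, can also average along a spanning tree. Gossip is needed most when links fail, move, or work in one direction only. In that case the accelerated rate is lost, and the known guarantees are quadratic or even exponential in $n$. The only evident limit is the *dynamic diameter* $D$, the time within which a message can spread from any learner to all others. This raises a basic question: **can an unknown, changing network aggregate almost as fast as it can broadcast?**

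The difficulty is double counting. A learner who does not know the future must let its vector travel along many routes. Other learners then receive partial sums that overlap, and cannot separate them.

We answer the question affirmatively for high-dimensional vectors.

- **Exact aggregation (Theorem 1).** A deterministic algorithm gives every learner the exact sum within $(3\lceil\log_{c+1}n\rceil+1)D$ rounds, using $c$ vectors per message. It knows neither $D$ nor who hears its messages, and the network may be chosen adaptively. Already for $c=1$, it is within a factor $O(\log n)$ of optimal on every network.
- **A matching lower bound (Theorem 2).** The logarithmic overhead is necessary for all algorithms, although it vanishes when the future is known.
- **Two further obstructions (Theorems 3 and 4).** Any algorithm with our running time needs messages of $\tilde\Omega(n)$ bits, even for $d=1$. Gossip methods with arbitrary momentum can need $\Omega(n^2)$ rounds on networks where ours needs $O(n\log n)$.
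- **Regret (Theorem 5).** The bounds of Wan et al. (2024) extend to all time-varying directed networks, with $D$ in place of $\rho^{-1/2}$. For smooth stochastic losses, the leading term equals that of a centralized learner.

Tables 1 and 2 summarize the comparison. Our algorithm has two costs. Its header has $O(cn^2)$ words, so a message with $c=1$ has the size of a gossip message only when $d=\Omega(n^2)$. A learner may also store up to $n$ received packets at a time.

**Table 1.** Averaging over unknown time-varying networks. The accuracy is $\epsilon$, and rows without $\epsilon$ are exact. A network is $B$-connected if the union of any $B$ consecutive graphs is strongly connected.

| Source | Network | Rounds | Words per message |
|---|---|---|---|
| Nedić et al. (2009) | undirected, $B$-connected | $O(n^2B\log\frac1\epsilon)$ | $O(d)$ |
| Nedić and Olshevsky (2015) | directed, $B$-connected | $n^{O(nB)}\log\frac1\epsilon$ | $O(d)$ |
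| Haeupler and Karger (2011) | connected in every round | $O(n)$ | $O(d+n)$ |
| Sketches of Mosk-Aoyama and Shah (2008) | any | $D$ | $O(d\epsilon^{-2})$, up to logarithms |
| Flooding all inputs | any | $D$ | $O(nd)$ |
| Theorem 1 with $c=1$ | any | $O(D\log n)$ | $d+O(n^2)$ |

**Table 2.** Regret bounds for D-OCO.

| Source | Network | Convex | Strongly convex |
|---|---|---|---|
| Wan et al. (2024) | fixed, undirected | $O(n\rho^{-1/4}\sqrt{T\log n})$ | $O(n\rho^{-1/2}\log n\log T)$ |
| Theorem 5 | time-varying, directed | $O(n\sqrt{DT\log n})$ | $O(nD\log n\log T)$ |

## 2. Related Work

We review D-OCO over fixed networks first, and then averaging and optimization over changing ones.

### 2.1 Fixed Networks

Yan et al. (2013) and Hosseini et al. (2013) combine gossip with online gradient descent and dual averaging. Wan et al. (2022) prove an $\Omega(nT/\sqrt C)$ lower bound for algorithms with $C$ communication rounds. Wan et al. (2024) obtain the bounds in Table 2 by running accelerated gossip inside blocks, and nearly match them on the cycle. Nearly optimal bounds have since been obtained for compressed messages (Yang et al., 2026) and exp-concave losses (Qiu et al., 2026). These upper bounds are stated in terms of the spectral gap of a gossip matrix.

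### 2.2 Time-Varying Networks

Olshevsky (2017) averages in $O(n\log(1/\epsilon))$ rounds on fixed graphs by using momentum. On changing graphs, the gossip bounds in Table 1 are quadratic in the undirected case and exponential in the directed case. The latter concerns push-sum (Kempe et al., 2003), which Akbari et al. (2017) apply to D-OCO.

Kovalev et al. (2021) show that the dependence on $\rho^{-1}$ cannot be improved in the worst case, and Yarmoshik and Klimenko (2026) prove a stronger bound for nonuniformly convex objectives. These results are consistent with ours, because some networks with gap $\rho$ have $D=\Omega(\rho^{-1})$. Conversely, if every round has a doubly stochastic matrix with second singular value at most $1-\rho$, then any product of $\lceil\rho^{-1}\ln n\rceil$ consecutive matrices is entrywise positive. Hence $D\le\lceil\rho^{-1}\ln n\rceil$.

Our model follows Kuhn et al. (2010). Network coding delivers all inputs in $O(n)$ rounds on networks that are always connected (Haeupler and Karger, 2011). Delivering all inputs takes $\Omega(n)$ rounds whenever degrees are bounded and a message holds $O(1)$ vectors, however small $D$ is. Jahja and Yu (2020) compute sums in sublinear time with small messages, provided that a spanning subgraph of small diameter stays unchanged for long periods. We are not aware of an earlier $\tilde O(D)$ bound for exact aggregation with $O(1)$ vectors per message.

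**Discussions.** Several of our tools are borrowed. Packets that carry their coefficients, and the generic choice of those coefficients, come from network coding (Koetter and Médard, 2003; Ho et al., 2006). Sundaram and Hadjicostis (2008) recover functions from stored linear iterates on fixed graphs. Merging in logarithmically many phases is classical (Gallager et al., 1983). Overlapping partial sums also occur in gradient coding (Tandon et al., 2017), where the designer chooses the overlaps.

Theorem 2 uses the submodularity of the entropy of sums (Kaimanovich and Vershik, 1983; Madiman, 2008). Theorem 3 adapts two-party arguments of Kuhn and Oshman (2011) and Chen et al. (2014). Theorem 4 complements the quadratic lower bound of Olshevsky and Tsitsiklis (2011) for updates without memory. Theorem 5 combines our algorithm with standard analyses of gradient descent (Zinkevich, 2003; Hazan et al., 2007; Dekel et al., 2012) and the interleaving of Weinberger and Ordentlich (2002). The main new ingredients are Lemmas 2 and 3.

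## 3. Preliminaries

We state the communication model, the assumptions on the losses, and one algorithmic ingredient. Unless a base is shown, $\log$ has base 2.

**Assumption 1.** The learners are numbered $1,\dots,n$, where $n\ge2$, and they know $n$. In round $t$, each learner broadcasts one message, which is a function of its own data and the messages it received earlier. Learner $j$ receives the message of $i$, labeled with $i$, exactly when $(i,j)\in E_t$. The directed edge sets $E_1,E_2,\dots$ are arbitrary and are not revealed in any other way. Randomized algorithms may use a shared random seed.

Learner $i$ *reaches* $j$ during an interval of rounds if $i=j$, or if there is a directed path from $i$ to $j$ whose edges occur in strictly increasing rounds of that interval. An *epoch* is an interval during which every learner reaches every learner. The *dynamic diameter* is the least $D$ such that every interval of $D$ rounds is an epoch.

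In the *aggregation problem*, learner $i$ holds $\mathbf v_i\in\{-M,\dots,M\}^d$ for an integer $M\ge1$, and every learner must output $\sum_i\mathbf v_i$. Real vectors are handled by rounding. A *word* has enough bits to hold an integer of order $nM$ or a round number, counted from the start of the aggregation.

No algorithm can finish before an epoch has passed. If all $E_t$ are known in advance, two epochs suffice. In the first, each learner passes its partial sum toward learner 1 in the last round from which it can still reach learner 1. In the second, the result is flooded.

**Assumption 2.** The set $\mathcal K$ is closed and convex, contains $\mathbf 0$, and lies in the ball of radius $R$ around $\mathbf 0$. Every $f_{t,i}$ is $\alpha$-strongly convex on $\mathcal K$ for some $\alpha\ge0$, and its queried subgradients $\nabla f_{t,i}$ have norm at most $G$.

Fix an integer $c\in[n]$ and a prime $p$ with $2nM<p<4nM$. The integer sum is determined by its residue modulo $p$. Let $\mathbb F$ be the field with $p^c$ elements. After padding $d$ to a multiple of $c$, we identify the additive groups $\mathbb F_p^d$ and $\mathbb F^{d/c}$.

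Suppose each learner $j$ in a set $K\subseteq[n]$ holds a *token* $\mathbf y_j\in\mathbb F^{d/c}$, and let $Y$ have these tokens as its rows. A *packet* is a pair $(A,AY)$ with $A\in\mathbb F^{c\times K}$. Thus, it consists of $c$ linear combinations of the tokens together with their coefficients. Its *support* is the set of indices of nonzero columns of $A$. It is *generic* if any $c$ or fewer of these columns are linearly independent.

**Lemma 1.** From any finite collection of generic packets, one can compute a generic packet whose support is the union of their supports.

For $c=1$, every packet is generic. One adds the packets one at a time, each with a nonzero multiplier that cancels no coefficient. All local computation in our algorithm is then polynomial.

## 4. Main Results

We first present the aggregation algorithm, then the lower bounds, and finally the regret bounds.

### 4.1 An Algorithm for Exact Aggregation

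Suppose the learners mix packets for one epoch with $c=1$. Everyone then holds a combination of all tokens, but with the wrong coefficients. Correcting the coefficients at a single learner could require $n$ such combinations.

We instead look back at what was heard along the way. Consider the first time that two tokens reached the same learner. They must have arrived in separate packets, so this learner can separate them. Assign both tokens to it, disregard them from now on, and find the first time that two of the *remaining* tokens met. These can also be separated, up to multiples of tokens assigned earlier.

Continuing in this way gives a triangular linear system. Its solution writes the total sum as a sum of vectors, one for each selected learner. There are about half as many selected learners as tokens. Finding the solution requires only arrival times and coefficients, whose size does not depend on $d$.

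These small records are shared through a *board*. Each learner keeps its own copy, includes it in every message, and adds to it every record that it receives. We call the resulting procedure mix-and-merge (MM).

---

**Algorithm 1: MM, as run by learner $i$**

Begin phase 1 with $K=[n]$, $\mathbf y_i=\mathbf v_i$, and an empty board. In every round, broadcast the board and the current packet. Packets and records are labeled with their phase. Packets from other phases are ignored.

1. **Start.** If $i\in K$, take a packet with support $\{i\}$, store it as $\pi(i,i)$, and set $\tau(i,i)=0$. Otherwise, take the zero packet.
2. **Mix.** After each round $t\ge1$, consider every $j$ that is in the support of a received packet but not in the support of the current packet. Store one such received packet as $\pi(i,j)$, and set $\tau(i,j)=t$. Then combine the current and received packets by Lemma 1. Once the support equals $K$:
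   - if $|K|=1$, decode and output the token, and keep broadcasting;
   - otherwise, write $(\tau(i,j))_{j\in K}$ on the board.
3. **Assign.** Once the board contains the arrival times of all $n$ learners, set $U=K$ and do the following.
   - While $|U|>c$, take the smallest $t$, and then the smallest $v$, such that $Q=\{j\in U:\tau(v,j)\le t\}$ has more than $c$ elements. Assign the group $Q$ to learner $v$, and remove it from $U$.
   - Assign the remaining elements of $U$, if any, to learner 1 as a last group.
   - For each $j$ assigned to $i$, compute $\mathbf a_j$ and $\mathbf a_jY$ as in Lemma 2, and write $\mathbf a_j$ on the board.
4. **Merge.** Once the board contains $\mathbf a_j$ for all $j\in K$, solve $\sum_{j\in K}\lambda_j\mathbf a_j=(1,\dots,1)$. Begin the next phase, where $K$ is the set of learners that were assigned a group. If $i$ is one of them, its new token is $\sum_{j\text{ assigned to }i}\lambda_j\,\mathbf a_jY$.

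---

All learners compute the same assignment in step 3. The next lemma shows that steps 3 and 4 can be carried out.

**Lemma 2.** Let $j$ be assigned to learner $i$, and let $U_j$ be the set $U$ just before the group of $j$ is assigned. From $\pi(i,j)$, learner $i$ can compute a row vector $\mathbf a_j\in\mathbb F^K$ and the vector $\mathbf a_jY$ such that

$$\mathbf a_j(j)=1,\qquad \mathbf a_j(j')=0\quad\text{for all }j'\in U_j\setminus\{j\}.$$

Moreover, $(\mathbf a_j)_{j\in K}$ is a basis of $\mathbb F^K$.

**Theorem 1.** Under Assumption 1, every learner in Algorithm 1 outputs the exact sum by the end of any $3\lceil\log_{c+1}n\rceil+1$ disjoint epochs. In particular, it does so within

$$\big(3\lceil\log_{c+1}n\rceil+1\big)D$$

rounds. Every message has $cd+O(cn^2)$ words.

**Remark 1.** The algorithm is deterministic and waits for events rather than deadlines. It therefore needs no knowledge of $D$, and tolerates an adversary who chooses $E_t$ after reading all messages. Every network has a starting time from which any algorithm needs $D$ rounds. Hence the worst-case latency of MM is within a factor $O(\log n)$ of optimal on each individual network.

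### 4.2 Lower Bounds

Since two epochs suffice when the network is known, one might hope to remove the logarithm by better coding. The following theorem rules this out, with no restriction on the contents of messages, on memory, or on computation.

**Theorem 2.** Let $c,d\ge1$ and $D\ge\log n$ be integers, and suppose that

$$h=\left\lfloor\frac{\log(n/4)}{\log(2^{16}c\log^2n)}\right\rfloor\ge1.$$

For every randomized algorithm with messages of $cd$ bits, there are inputs in $\{0,1\}^d$ and a network of dynamic diameter at most $D$ with the following property. With probability greater than $1/3$, some learner fails to output the sum within $h\lfloor D/2\rfloor$ rounds.

The network in Theorem 2 is fixed before the algorithm draws its seed. Together with Theorem 1, this gives a tight trade-off.

**Corollary 1.** Let $n$ be sufficiently large, $d\ge n^2$, $\log n\le D\le n$, and $\log^2n\le\kappa\le n$. With messages of $\kappa d$ bits, the optimal number of rounds for aggregating vectors in $\{0,1\}^d$ over networks of dynamic diameter at most $D$ is

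$$\Theta\left(\frac{D\log n}{\log\kappa}\right),$$

for both deterministic and randomized algorithms.

Next, we show that messages must grow with $n$, even when the data are single bits.

**Theorem 3.** Let $d=1$ and $n\ge3$. Suppose a randomized algorithm with messages of $b$ bits solves the aggregation problem with probability at least $2/3$ on all networks with $D\le2$. Then it needs at least $(n-15)/(10b)$ rounds.

Thus, a running time of $O(D\log n)$ requires $b=\Omega(n/\log n)$. We do not know whether the $O(n^2)$ header of MM can be reduced to this size.

Finally, we explain why accelerating gossip cannot give Theorem 1. Consider scalar inputs $v_i$, and undirected networks that are perfect matchings in every round. A *conservative method* keeps a state $\mathbf s_i\in\mathbb R^m$ at each learner, starting from $v_i\mathbf u_0$. In round $t$, each matched pair replaces $(\mathbf s_i,\mathbf s_j)$ by two states with sum $\Lambda_t(\mathbf s_i+\mathbf s_j)$. Learner $i$ then estimates the average by $\langle\mathbf u_t,\mathbf s_i\rangle$.

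The matrices $\Lambda_t$ and vectors $\mathbf u_t$ are fixed in advance, but the split of the sum may be any function of the entire history. This class includes standard gossip, Chebyshev recursions, and the accelerated gossip used by Wan et al. (2024).

**Theorem 4.** For every even $n\ge6$, there are inputs in $[0,1]$ and a random $2$-connected sequence of perfect matchings with $D=n/2$ such that the following holds. After $t\ge1$ rounds of any conservative method, the largest error among the learners has expectation at least $\frac18\cos^t(2\pi/n)$.

On these networks, conservative methods need $\Omega(n^2\log(1/\epsilon))$ rounds to reach a small error $\epsilon$. MM is exact after $O(n\log n)$ rounds.

### 4.3 Regret Bounds for D-OCO

Suppose the learners know an upper bound $D$ on the dynamic diameter. Set $L=(3\lceil\log n\rceil+1)D$, and split the rounds into blocks $\mathcal T_1,\mathcal T_2,\dots$ of length $L$. For simplicity, let $m=T/(2L)$ be an integer.

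---

**Algorithm 2: MM-OGD**

Set $\mathbf x(1)=\mathbf x(2)=\mathbf 0$. For each block $z$, learner $i$ does the following.

1. Play $\mathbf x(z)$ throughout the block, and compute $\mathbf g_i(z)=\frac1L\sum_{t\in\mathcal T_z}\nabla f_{t,i}(\mathbf x(z))$.
2. Round each coordinate toward zero to a multiple of $G/(T\sqrt d)$, and call the result $\hat{\mathbf g}_i(z)$.
3. During block $z+1$, run MM with $c=1$ to obtain $\hat{\mathbf g}(z)=\frac1n\sum_j\hat{\mathbf g}_j(z)$.
4. Let $\mathbf x(z+2)$ be the projection of $\mathbf x(z)-\eta_{\lceil z/2\rceil}\hat{\mathbf g}(z)$ onto $\mathcal K$.

---

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 2 uses messages of $d+O(n^2)$ words, each of $O(\log(ndT))$ bits, and satisfies the following for every $i\in[n]$.

(a) With $\eta_k=R/(G\sqrt m)$,

$$R_{T,i}\le nGR\sqrt{2LT}+2nGR.$$

(b) If $\alpha>0$, then with $\eta_k=1/(\alpha k)$,

$$R_{T,i}\le\frac{nLG^2(1+\ln m)}{\alpha}+2nGR.$$

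(c) Suppose the $f_{t,i}$ are independent, $\mathbb Ef_{t,i}=\phi_i$, and $\nabla f_{t,i}(\mathbf x)$ has mean $\nabla\phi_i(\mathbf x)$ and variance at most $\sigma^2$, where $\sigma>0$. Suppose also that $\phi=\frac1n\sum_i\phi_i$ is $\beta$-smooth. With $1/\eta_k=\beta+\frac{\sigma}{R}\sqrt{m/(nL)}$, every $\mathbf x\in\mathcal K$ satisfies

$$\mathbb E\sum_{t=1}^T\big(f_t(\mathbf x_i(t))-f_t(\mathbf x)\big)\le\sigma R\sqrt{2nT}+nL(2GR+\beta R^2)+2nGR.$$

A network that is complete in every $D$-th round and empty otherwise allows $C=T/D$ communication rounds. The lower bound of Wan et al. (2022) then becomes $\Omega(n\sqrt{DT})$, so (a) is optimal up to $\sqrt{\log n}$. On the cycle, $D=\Theta(\rho^{-1/2})$, so Theorem 4 of Wan et al. (2024) shows that (b) is optimal there up to $\log n$. The leading term in (c) does not depend on the network.

**Remark 2.** If the losses are fixed in advance, (a) and (b) also hold in expectation with $L=D$ and no board. It suffices to flood $\hat{\mathbf g}_J(z)$ for a shared uniformly random $J$, drawn afresh in each block. This vector has mean $\hat{\mathbf g}(z)$ and norm at most $G$, which is all that their proofs use. Such sampling loses the variance reduction in (c).

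**Remark 3.** MM applies to any algorithm in which a server receives only sums of local vectors. Every learner can simulate that server, at a cost of $O(D\log n)$ rounds per sum. In particular, both algorithms of Wan et al. (2024), including the projection-free one, use the network only to approximate such sums.

## 5. Theoretical Analysis

We prove the results in the order in which they were stated.

### 5.1 Proof of Lemma 1

Let $A_1,\dots,A_k$ be the coefficient matrices, let $\bar A$ be their vertical concatenation, and let $S$ be the union of their supports. We may assume $S\ne\emptyset$. Put $c'=\min\{c,|S|\}$.

Fix $V\subseteq S$ with $|V|=c'$. Suppose $\bar A\boldsymbol\mu=\mathbf 0$ for a vector $\boldsymbol\mu$ supported on $V$. Each $A_l$ is generic, so $\boldsymbol\mu$ vanishes on the support of each $A_l$. Hence $\boldsymbol\mu=\mathbf 0$, and the columns of $\bar A$ indexed by $V$ are independent.

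Let $W$ be a $c\times ck$ matrix of indeterminates. By this independence, the minor of $W\bar A$ on the first $c'$ rows and the columns $V$ is a nonzero polynomial of degree $c'$. The product of these minors over all $V$ is nonzero and has degree

$$c'\binom{|S|}{c'}\le n^{c'}<|\mathbb F|.$$

It therefore takes a nonzero value at some $W$ over $\mathbb F$. For this $W$, the packet $(W\bar A,W\bar AY)$ is generic and has support $S$. ∎

### 5.2 Proof of Lemma 2

Let $S$ be the support of $\pi(i,j)$, so that $j\in S$. We first show that

$$|S\cap U_j|\le c.\tag{1}$$

This is clear if $j=i$, since then $S=\{i\}$. It is also clear if $|U_j|\le c$.

Otherwise, the group of $j$ was chosen in the loop of step 3 with some time $t\ge\tau(i,j)\ge1$. The packet $\pi(i,j)$ was broadcast by some learner $u$ in round $\tau(i,j)$. By Lemma 1,

$$S=\{j'\in K:\tau(u,j')\le\tau(i,j)-1\}.$$

If (1) failed, then learner $u$ and the time $\tau(i,j)-1<t$ would have been a valid choice in the loop. This contradicts the minimality of $t$.

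Write $\pi(i,j)=(A,AY)$. By (1) and genericity, the columns of $A$ indexed by $S\cap U_j$ are independent. The other columns indexed by $U_j$ are zero. Hence there is a row vector $\boldsymbol\mu\in\mathbb F^c$ such that $\mathbf a_j=\boldsymbol\mu A$ equals $1$ at $j$ and $0$ on $U_j\setminus\{j\}$. The learner obtains $\mathbf a_jY$ as $\boldsymbol\mu(AY)$.

Finally, order $K$ by the time of assignment, breaking ties within groups arbitrarily. Every element after $j$ belongs to $U_j$. The matrix with rows $\mathbf a_j$ is therefore triangular with unit diagonal, and hence invertible. ∎

### 5.3 Proof of Theorem 1

*Correctness.* By Lemma 2, the system in step 4 has a unique solution, so all learners use the same $\lambda_j$. The new tokens sum to

$$\sum_{j\in K}\lambda_j\mathbf a_jY=(1,\dots,1)Y=\sum_{j\in K}\mathbf y_j.$$

Thus, every phase preserves the sum. When a single token remains, it equals $\sum_i\mathbf v_i$ modulo $p$.

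*Number of phases.* Every group except possibly the last has at least $c+1$ elements. A phase that starts with $k$ tokens therefore leaves at most $\lceil k/(c+1)\rceil$. After at most $\lceil\log_{c+1}n\rceil$ phases, one token remains.

*Length of a phase.* Suppose all learners have entered a phase with $|K|>1$, and consider three subsequent disjoint epochs.

By the end of the first epoch, every learner has written its arrival times. Indeed, if some learner has already left the phase, then all these records must exist. Otherwise, all learners mix packets throughout the epoch. Supports then grow along every path, so every support becomes $K$.

By the end of the second epoch, all arrival times are on every board, and so every $\mathbf a_j$ has been written. By the end of the third, all $\mathbf a_j$ are on every board, and every learner has entered the next phase.

Once all learners are in the phase with $|K|=1$, one more epoch gives each of them a packet with nonempty support. The token can be decoded from this packet.

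*Message size.* A field element occupies $c$ words, so a packet has $cd+O(c^2n)$ words. A phase with $k$ tokens adds $O(nk+ck^2)$ words to the board. Since $k$ decreases geometrically and $c\le n$, the total is $cd+O(cn^2)$. ∎

### 5.4 Proof of Theorem 2

An algorithm for the integer sum also computes the sum modulo 2, so we work in $\mathbb F_2^d$. We build a tree in which the sums of subtrees can advance only one level per epoch. Entropy and mutual information are denoted by $H$ and $I$.

**The gadget.** Fix integers $m,s\ge1$. A *scrambler* has $N=(3m+1)(2s+1)$ children, divided into $3m+1$ cells of size $2s+1$. Each cell has two *listeners*.

The *wiring* is drawn independently in each cell. Choose a uniformly random ordered partition $\Pi=(A,\{J\},A')$ of the cell with $|A|=|A'|=s$, and put $S=A\cup\{J\}$ and $S'=A'\cup\{J\}$. The two listeners hear the sets

$$(S,A'),\qquad(A,S'),\qquad\text{or}\qquad(S,S'),\tag{2}$$

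each with probability $1/3$. Every child is heard, but a listener does not know whether one of its children is heard twice, or which one.

**Lemma 3.** Let the children hold independent random variables $W_1,\dots,W_N$, and let $\sigma_j\in\mathbb F_2^d$ be a function of $W_j$. Suppose each listener produces $b$ bits as a function of the set it hears and the variables of that set. Let $C$ consist of the wiring, including the partitions, and the messages of all listeners. Then

$$H\Big(\sum_{j=1}^N\sigma_j\,\Big|\,C\Big)\ge\frac1N\sum_{j=1}^NH(\sigma_j)-\frac{3d}{m+1}-\frac{2b}{s+1}.$$

We apply the lemma with $b=cd$, $m+1=120h$, and $s+1=80ch$. The two error terms then sum to $d/(20h)$. Moreover,

$$N\le57600\,ch^2\le2^{16}c\log^2n,$$

which gives $4N^h\le n$.

**The network.** Take a complete $N$-ary tree whose leaves have height 0 and whose root has height $h$. Each internal vertex has its own scrambler on its children. The vertices and listeners are distinct learners. There are at most $2N^h$ vertices, and no more listeners than vertices. We call the remaining learners *spare*.

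Time is divided into periods of $\lfloor D/2\rfloor$ rounds. Since $1\le h\le(\log n)/16$ and $D\ge\log n$, a period has at least $2h+1$ rounds. All wirings are drawn afresh in each period. The edges within a period are as follows.

- For $\ell=1,\dots,h$, in round $2\ell-1$ the listeners of each vertex of height $\ell$ hear its children according to the wiring. In round $2\ell$, that vertex hears its listeners.
- In round $2h$, the root also hears the spare learners.
- In round $2h+1$, every learner hears the root.

Every period is an epoch, so the dynamic diameter is at most $D$. The message of a vertex of height $\ell$ in round $2\ell+1$ of a period is called its *report* for that period.

The leaves receive independent uniform inputs, and all other inputs are zero. For a vertex $u$, let $W_u$ be the list of leaf inputs in its subtree, and let $\sigma_u$ be their sum. We regard the listeners of a vertex as part of its subtree.

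Suppose the theorem is false. By averaging, we can fix the seed so that the root outputs $\sigma_{\mathrm{root}}$ within $h$ periods with probability at least $2/3$ over the inputs and wirings.

**Conditional independence.** For $0\le\ell<h$, let $\mathcal F_\ell$ consist of all wirings in periods $1,\dots,\ell$, together with the reports of all vertices of height $\ell$ in these periods. Information leaves a subtree only through the reports of its top vertex. Therefore, $\mathcal F_\ell$ determines the view, up to the end of period $\ell$, of every learner outside the subtrees of height $\ell$. In particular, it determines the first $\ell$ reports of the root.

Given $\mathcal F_\ell$, the variables $W_u$ of the vertices of height $\ell$ are independent. To see this, fix a value $f$ of $\mathcal F_\ell$. It specifies the wirings and the reports of the root, which are the only messages that enter these subtrees. By induction on the rounds, $\mathcal F_\ell=f$ holds exactly when the wirings agree with $f$ and each subtree, fed with these reports of the root, produces its reports listed in $f$. The condition for the subtree of $u$ involves only $W_u$. Conditioning on such a product event preserves independence.

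**One level per period.** Let $e_\ell$ be the average of $H(\sigma_u\mid\mathcal F_\ell)$ over the vertices $u$ of height $\ell$. Then $e_0=d$.

Let $\mathcal H$ consist of $\mathcal F_\ell$ and the wirings in period $\ell+1$ at all heights other than $\ell+1$. These extra wirings are independent of $\mathcal F_\ell$ and the inputs. Given $\mathcal H$, three facts hold:

1. The variables $W_u$ at height $\ell$ are independent.
2. The report of such a vertex $u$ in period $\ell+1$ is a function of $W_u$.
3. The earlier views of the vertices of height $\ell+1$ and of their listeners are fixed.

For a vertex $v$ of height $\ell+1$, let $C_v$ consist of its wiring and the messages it receives from its listeners in period $\ell+1$. We apply Lemma 3 for each value of $\mathcal H$, and average over these values and over $v$. This gives

$$\operatorname{avg}_vH(\sigma_v\mid\mathcal H,C_v)\ge e_\ell-\frac d{20h}.\tag{3}$$

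Given $\mathcal H$, the pairs $(\sigma_v,C_v)$ are independent. If $\ell+1<h$, then $\mathcal F_{\ell+1}$ is a function of $\mathcal H$ and all the $C_v$. Hence $H(\sigma_v\mid\mathcal F_{\ell+1})\ge H(\sigma_v\mid\mathcal H,C_v)$, and (3) yields

$$e_{\ell+1}\ge e_\ell-\frac{d}{20h}.$$

For $\ell=h-1$, the view of the root after $h$ periods is a function of $(\mathcal H,C_{\mathrm{root}})$. By (3), the entropy of $\sigma_{\mathrm{root}}$ given this view is at least $0.95d$.

On the other hand, Fano's inequality bounds this entropy by $0.92+\frac13\log(2^d-1)$. This is less than $0.95d$ for every $d\ge1$, which is a contradiction. ∎

### 5.5 Proof of Lemma 3

The idea is that the first two cases in (2) force the listeners to reveal their partial sums. In the third case, these partial sums and the total would reveal $\sigma_J$, about which the messages say very little.

For a cell $i$, let $X_i$ be the sum of the $\sigma_j$ in that cell, and let $C_i$ consist of its wiring and its two messages. The pairs $(X_i,C_i)$ are independent. For a set $\Gamma$ of cells, write

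$$Z_\Gamma=\sum_{i\in\Gamma}X_i,\qquad C_\Gamma=(C_i)_{i\in\Gamma},\qquad\psi(\Gamma)=H(Z_\Gamma\mid C_\Gamma).$$

Let $\psi^*$ be the value of $\psi$ on the set of all cells. This is the quantity to be bounded. Adding an independent summand cannot decrease entropy, so $\psi(\Gamma)\le\psi^*$.

For a pair $(X,V)$ that is independent of the cells in $\Gamma$, define

$$\gamma_\Gamma(X\mid V)=H(X+Z_\Gamma\mid V,C_\Gamma)-\psi(\Gamma)=I(X;X+Z_\Gamma\mid V,C_\Gamma).$$

We use four properties. In each, the arguments of $\gamma$ are jointly independent of the cells in the subscripts.

1. The quantity $\gamma_\Gamma(X\mid V)$ does not increase when $\Gamma$ grows. This is the data processing inequality.
2. We have $\gamma_\Gamma(X\mid V,V')\le\gamma_\Gamma(X\mid V)$, since conditioning reduces entropy.
3. If $(X,V)$ and $(X',V')$ are independent, then $\gamma_\Gamma(X\mid V)\le\gamma_\Gamma(X+X'\mid V,V')$. This follows by conditioning on $X'$.
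4. If $\Gamma$ and $\Gamma'$ are disjoint, then $\gamma_{\Gamma\cup\Gamma'}(X+X'\mid V)\le\gamma_\Gamma(X\mid V)+\gamma_{\Gamma'}(X'\mid V)$, even when $X$ and $X'$ are dependent.

To prove the last property, condition throughout on $(V,C_\Gamma,C_{\Gamma'})$. Then

$$\begin{aligned}
I(X+X';X+Z_\Gamma+X'+Z_{\Gamma'})&\le I(X,X';X+Z_\Gamma,X'+Z_{\Gamma'})\\
&=H(X+Z_\Gamma,X'+Z_{\Gamma'})-\psi(\Gamma)-\psi(\Gamma'),
\end{aligned}$$

and subadditivity of entropy gives the claim.

**Comparing the three cases.** Fix a cell $i$. Let $M(\cdot)$ and $M'(\cdot)$ denote the messages that its two listeners produce on hearing a given set. For a set $\Gamma$ of other cells, define

$$\begin{aligned}
g_1(\Gamma)&=\gamma_\Gamma\big(X_i\mid\Pi,M(S),M'(A')\big),\\
g_2(\Gamma)&=\gamma_\Gamma\big(X_i\mid\Pi,M(A),M'(S')\big),\\
g_3(\Gamma)&=\gamma_\Gamma(X_i\mid V^*),\qquad\text{where }V^*=\big(\Pi,M(S),M'(S')\big).
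\end{aligned}$$

By (2),

$$g_1(\Gamma)+g_2(\Gamma)+g_3(\Gamma)=3\gamma_\Gamma(X_i\mid C_i).\tag{4}$$

Write $\sigma_S=\sum_{j\in S}\sigma_j$, and similarly for other sets. Given $\Pi$, the pairs $(\sigma_S,M(S))$ and $(\sigma_{A'},M'(A'))$ are independent, and their first components sum to $X_i$. Property 2, followed by property 3 for each value of $\Pi$, gives

$$\gamma_\Gamma(\sigma_S\mid V^*)\le\gamma_\Gamma(\sigma_S\mid\Pi,M(S))\le g_1(\Gamma).$$

In the same way, $\gamma_\Gamma(\sigma_{S'}\mid V^*)\le g_2(\Gamma)$.

Partition the other cells into sets $\Gamma_1,\Gamma_2,\Gamma_3$ of size $m$. In characteristic 2, we have $\sigma_J=\sigma_S+\sigma_{S'}+X_i$. Property 4 now yields

$$H(\sigma_J\mid V^*)-\psi^*\le\gamma_{\Gamma_1\cup\Gamma_2\cup\Gamma_3}(\sigma_J\mid V^*)\le g_1(\Gamma_1)+g_2(\Gamma_2)+g_3(\Gamma_3).\tag{5}$$

**Averaging over the cells.** Choose $(i,\Gamma_1,\Gamma_2,\Gamma_3)$ uniformly at random. Let $\bar\psi(k)$ be the average of $\psi$ over sets of $k$ cells. By property 1, the increments of $\bar\psi$ are nonincreasing. Since $\bar\psi(0)=0$ and $\bar\psi\le d$,

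$$\mathbb E\,\gamma_{\Gamma_1}(X_i\mid C_i)=\bar\psi(m+1)-\bar\psi(m)\le\frac d{m+1}.$$

The three pairs $(i,\Gamma_a)$ have the same distribution. By (4), the right side of (5) therefore has expectation at most $3d/(m+1)$.

**Information about the shared child.** Fix the cell $i$ again. Given $\Pi$ and $W_J$, the messages $M(S)$ and $M'(S')$ are independent. Hence

$$I\big(W_J;M(S),M'(S')\mid\Pi\big)\le I\big(W_J;M(S)\mid\Pi\big)+I\big(W_J;M'(S')\mid\Pi\big).$$

For a fixed set $S$, independence of the $W_j$ gives $\sum_{j\in S}I(W_j;M(S))\le b$. Given $S$, the index $J$ is uniform in $S$. The first term on the right is thus at most $b/(s+1)$, and so is the second. It follows that

$$H(\sigma_J\mid V^*)\ge\frac1{2s+1}\sum_{j\text{ in cell }i}H(\sigma_j)-\frac{2b}{s+1}.$$

Substituting this into (5) and taking expectations proves the lemma. ∎

### 5.6 Proof of Corollary 1

Here a word has $O(\log n)$ bits. Since $d\ge n^2$, the messages of MM have $O(cd\log n)$ bits, so we can take $c=\Theta(\kappa/\log n)$. As $\kappa\ge\log^2n$, we have $\log(c+1)=\Omega(\log\kappa)$. Theorem 1 gives the upper bound.

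For the lower bound, apply Theorem 2 with $c=\lceil\kappa\rceil$. If $h\ge1$, then $h=\Omega(\log n/\log\kappa)$. Otherwise, $\log n/\log\kappa=O(1)$, and the network that is complete only in every $D$-th round already requires $D$ rounds. ∎

### 5.7 Proof of Theorem 3

We use a fixed network. Learners 1 and 2 have input zero and are heard by everyone. Each of the other $k=n-2$ learners has an independent uniform bit. Independently and uniformly, it is heard by learner 1 only, by learner 2 only, or by both. Then $D\le2$.

Give Alice the identities and bits of the learners heard by learner 1, and give Bob those heard by learner 2. Each of them can simulate these learners from the messages of learners 1 and 2. After fixing the seed, an algorithm with $t$ rounds therefore yields a deterministic two-party protocol with $2bt+1$ bits. Its last bit equals the parity of the sum with probability at least $2/3$.

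For one learner, each party sees $0$, $1$, or nothing. In this order, the probability of a pair of views, multiplied by $(-1)^{\text{bit}}$, is the corresponding entry of $Q/6$, where

$$Q=\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix}.$$

The eigenvalues of $Q$ are $0$ and $\pm\sqrt3$. A transcript corresponds to a rectangle of views, and the indicator vectors of its two sides have norm at most $3^{k/2}$. Within this rectangle, the probability masses of even and odd parity therefore differ by at most

$$3^k\big\|(Q/6)^{\otimes k}\big\|=(\sqrt3/2)^k.$$

Summing over the transcripts gives $1/3\le2^{2bt+1}(\sqrt3/2)^k$. Hence $2bt\ge k/5-\log6\ge(n-15)/5$. ∎

### 5.8 Proof of Theorem 4

Place the learners at the positions $q\in\mathbb Z_n$. In odd rounds, match the positions $\{a,a+1\}$ with $a$ even. In even rounds, match those with $a$ odd. After each round, the two learners of each pair exchange positions with probability $1/2$, independently.

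Any two consecutive matchings form a Hamiltonian cycle, so the network is $2$-connected. After each round, the learners reached from a given learner occupy an arc that is a union of the pairs just matched. The exchanges preserve this arc, and the next round extends it by two positions. Thus, $D=n/2$.

The learner that starts at position $q$ receives the input

$$w_0(q)=\frac12\left(1+\cos\frac{2\pi(q-1/2)}n\right).$$

The average is $1/2$. Let $w_t$ be obtained from $w_{t-1}$ by averaging within the pairs of positions matched in round $t$. If $\{a,a+1\}$ is the pair that contains $q$ in round $t$, induction gives

$$w_t(q)=\frac12\left(1+\lambda_t\cos\frac{2\pi a}n\right),\qquad\lambda_t=\cos\frac\pi n\,\cos^{t-1}\frac{2\pi}n.$$

Since $n\ge6$, the largest and smallest values of $w_t$ differ by at least $\lambda_t\cos(2\pi/n)\ge\lambda_t/2$.

However a pair splits its sum, the random exchange leaves half of that sum at each of its two positions in expectation. By induction, the expected state at position $q$ after round $t$ is $w_t(q)\Lambda_t\cdots\Lambda_1\mathbf u_0$. The expected estimate there is thus $\theta w_t(q)$, where $\theta$ does not depend on $q$.

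Let $\epsilon$ be the expected largest error, so that $|\theta w_t(q)-1/2|\le\epsilon$ for all $q$. If $\epsilon>1/4$, we are done. Otherwise, averaging over $q$ gives $\theta\ge1-2\epsilon\ge1/2$. Comparing the two extreme positions gives $\theta\lambda_t/2\le2\epsilon$. Therefore,

$$\epsilon\ge\frac{\lambda_t}{8}\ge\frac18\cos^t\frac{2\pi}{n}.\qquad∎$$

### 5.9 Proof of Theorem 5

After scaling, the rounded gradients are integer vectors with $M=\lceil T\sqrt d\rceil$. By Theorem 1, each call to MM finishes within one block. All learners therefore play the same decisions.

The odd and even blocks form two runs of projected gradient descent, each with $m$ steps. Fix one run, and let $\mathbf x_k$ be its decision in its $k$-th block. Let $F_k$ be the average of the $nL$ local losses in that block. Let $\mathbf g_k$ and $\hat{\mathbf g}_k$ be the averages of the exact and rounded gradients. Then

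$$\|\hat{\mathbf g}_k\|\le G,\qquad\|\hat{\mathbf g}_k-\mathbf g_k\|\le G/T.$$

Fix $\mathbf x\in\mathcal K$, and put $r_k=\|\mathbf x_k-\mathbf x\|^2$, so that $r_1\le R^2$.

*Parts (a) and (b).* Strong convexity and the nonexpansiveness of the projection give

$$F_k(\mathbf x_k)-F_k(\mathbf x)\le\frac{r_k-r_{k+1}}{2\eta_k}-\frac\alpha2r_k+\frac{\eta_kG^2}2+\frac{2GR}T.$$

Apart from the last term, the sum over $k$ is at most $GR\sqrt m$ in case (a), and at most $G^2(1+\ln m)/(2\alpha)$ in case (b). We multiply by $nL$, add the two runs, and use $2Lm=T$. This proves both bounds.

*Part (c).* Write $\mathbf g_k=\nabla\phi(\mathbf x_k)+\boldsymbol\xi_k$. Given the earlier blocks, $\boldsymbol\xi_k$ has mean zero and second moment at most $\nu^2=\sigma^2/(nL)$. Put $\mu=\nu\sqrt m/R$, so that $1/\eta_k=\beta+\mu$.

Convexity and smoothness of $\phi$, and the optimality condition of the projection, give

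$$\begin{aligned}
\phi(\mathbf x_{k+1})-\phi(\mathbf x)&\le\langle\nabla\phi(\mathbf x_k),\mathbf x_{k+1}-\mathbf x\rangle+\frac\beta2\|\mathbf x_{k+1}-\mathbf x_k\|^2,\\
\langle\hat{\mathbf g}_k,\mathbf x_{k+1}-\mathbf x\rangle&\le\frac{\beta+\mu}2\big(r_k-r_{k+1}-\|\mathbf x_{k+1}-\mathbf x_k\|^2\big).
\end{aligned}$$

Combining these with Young's inequality yields

$$\phi(\mathbf x_{k+1})-\phi(\mathbf x)\le\frac{\beta+\mu}2(r_k-r_{k+1})+\frac{\|\boldsymbol\xi_k\|^2}{2\mu}-\langle\boldsymbol\xi_k,\mathbf x_k-\mathbf x\rangle+\frac{2GR}T.$$

We take expectations, sum over $k<m$, and add $\phi(\mathbf x_1)-\phi(\mathbf x)\le GR$. This gives

$$\mathbb E\sum_{k=1}^m\big(\phi(\mathbf x_k)-\phi(\mathbf x)\big)\le GR+\frac{\beta R^2}2+R\nu\sqrt m+\frac{2mGR}T.$$

Each decision is independent of the losses in its block, so $\mathbb EF_k(\mathbf x_k)=\mathbb E\phi(\mathbf x_k)$. Multiplying by $nL$ and adding the two runs proves (c). ∎

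## 6. Conclusion

We have shown that an unknown, directed, time-varying network can compute exact sums of high-dimensional vectors in $O(D\log n)$ rounds with one vector per message. Larger messages shorten this time only by changing the base of the logarithm, and the resulting trade-off is optimal among all algorithms in the range of Corollary 1. As a consequence, nearly optimal regret in D-OCO needs neither a fixed network nor a spectral gap.

Three questions remain open. The optimal header size lies between $\tilde\Omega(n)$ and $\tilde O(n^2)$. For one vector per message, our upper and lower bounds differ by a factor of $\log\log n$. Finally, we do not know whether $\tilde O(D)$ rounds are possible when each learner stores only a constant number of vectors.

## References

M. Akbari, B. Gharesifard, and T. Linder. Distributed online convex optimization on time-varying directed graphs. *IEEE Transactions on Control of Network Systems*, 2017.

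B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons. The cost of fault tolerance in multi-party communication complexity. *Journal of the ACM*, 2014.

O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 2012.

R. G. Gallager, P. A. Humblet, and P. M. Spira. A distributed algorithm for minimum-weight spanning trees. *ACM Transactions on Programming Languages and Systems*, 1983.

B. Haeupler and D. Karger. Faster information dissemination in dynamic networks via network coding. In *PODC*, 2011.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi, and B. Leong. A random linear network coding approach to multicast. *IEEE Transactions on Information Theory*, 2006.

S. Hosseini, A. Chapman, and M. Mesbahi. Online distributed optimization via dual averaging. In *CDC*, 2013.

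I. Jahja and H. Yu. Sublinear algorithms in $T$-interval dynamic networks. In *SPAA*, 2020.

V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 1983.

D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *FOCS*, 2003.

R. Koetter and M. Médard. An algebraic approach to network coding. *IEEE/ACM Transactions on Networking*, 2003.

D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In *NeurIPS*, 2021.

F. Kuhn, N. Lynch, and R. Oshman. Distributed computation in dynamic networks. In *STOC*, 2010.

F. Kuhn and R. Oshman. The complexity of data aggregation in directed networks. In *DISC*, 2011.

M. Madiman. On the entropy of sums. In *IEEE Information Theory Workshop*, 2008.

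D. Mosk-Aoyama and D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Transactions on Information Theory*, 2008.

A. Nedić and A. Olshevsky. Distributed optimization over time-varying directed graphs. *IEEE Transactions on Automatic Control*, 2015.

A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 2009.

A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. *SIAM Journal on Control and Optimization*, 2017.

A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Transactions on Automatic Control*, 2011.

H. Qiu, M. Zhang, and Y. Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026.

S. Sundaram and C. N. Hadjicostis. Distributed function calculation and consensus using linear iterative strategies. *IEEE Journal on Selected Areas in Communications*, 2008.

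R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. In *ICML*, 2017.

Y. Wan, G. Wang, W.-W. Tu, and L. Zhang. Projection-free distributed online learning with sublinear communication complexity. *Journal of Machine Learning Research*, 2022.

Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang. Optimal and efficient algorithms for decentralized online convex optimization. arXiv preprint, 2024.

M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi. Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties. *IEEE Transactions on Knowledge and Data Engineering*, 2013.

S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

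D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
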